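# A Short Proof of Independence and Uniqueness for Piecewise Rational Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Elmohamed and Fox stated that odd or even piecewise rational activation functions have the independence property, and deduced uniqueness of the weights for two kinds of nets. We give a short proof, without derivatives or determinants, by finding a pole that belongs to one node only. The statement as printed needs a correction, since it fails for piecewise polynomials. Among locally bounded functions these are the only exceptions. We also determine the exceptions without boundedness, so the statement is proved for every function for which it is true.

## 1 Outline of the background

Sussmann [10] proved that the input-output (I-O) map of an irreducible tanh net with one hidden layer determines its weights, up to sign changes and permutations of the hidden nodes. Albertini, Sontag and Maillot [1] traced this to a linear independence condition on the activation, the *independence property* (IP).

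Elmohamed and Fox [4] took up the question for piecewise rational activations. Their main theorem (Theorem 2 of [4]) asserts IP for all odd or even piecewise rational functions. Their applications concern a family $\sigma_k$ and Elliott's function $\sigma_p$, both defined below.

Some restriction on that theorem is needed. The clipping function is odd and piecewise rational, and [4] itself concludes that clipping nets lack uniqueness. Requiring a continuous derivative does not repair the statement (Section 6.1).

## 2 The objectives

We answer two questions.

1. Is there one short argument giving IP, and hence uniqueness, for $\sigma_k$, $\sigma_p$ and general piecewise rational activations? Section 5 gives one.
2. Exactly which functions must be excluded? Section 6 lists them. It is not needed for Section 5.

No result from the references is assumed in the proofs.

## 3 Some Background on Activations and Nets

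### 3.1 Notation and Definitions

**Definition 3.1** A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise rational* if finitely many *breakpoints* divide the line into open intervals, on each of which $\sigma$ equals a rational function. These rational functions are its *pieces*. If all are polynomials, $\sigma$ is *piecewise polynomial*. □

We regard each piece as a function of a complex variable, and "pole" means a pole in $\mathbb C$. Thus a piece has a pole unless it is a polynomial.

**Observation 3.2** Suppose $\sigma$ is *locally bounded*, that is, bounded on bounded intervals, as every continuous function is. Then no piece has a pole in the closure of its own interval. □

**Definition 3.3** For an integer $k>0$, put $x_0=k/(k+1)$. The two activations of [4], the second due to Elliott [3], are

$$\sigma_k(x)=\begin{cases}x & \text{if } |x|\le x_0,\\[2pt] \operatorname{sgn}(x)\left(1-\dfrac{(1-x_0)x_0^k}{|x|^k}\right)& \text{if } |x|>x_0,\end{cases}\qquad\quad \sigma_p(x)=\frac{x}{1+|x|}. \tag{1}$$

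Both are odd, continuous and strictly increasing. □

**Definition 3.4** A function $\sigma$ satisfies *IP* if $1,\sigma\circ\gamma_1,\dots,\sigma\circ\gamma_l$ are linearly independent whenever the real affine functions $\gamma_i(x)=a_ix+b_i$ are nonconstant and $\gamma_i\ne\pm\gamma_j$ for $i\neq j$. This is the strong form of the property, with arbitrary thresholds $b_i$. □

**Observation 3.5** If an odd or even function $\sigma$ fails IP, then there is a relation

$$c_0+\sum_{i=1}^{l}c_i\,\sigma(\gamma_i(x))=0\qquad(x\in\mathbb R) \tag{2}$$

in which $l\ge1$, the coefficients $c_1,\dots,c_l$ are nonzero, and the $\gamma_i$ are distinct and have slopes $a_i>0$. To obtain it, discard the zero terms of a nontrivial relation and replace $\gamma_i$ by $-\gamma_i$ wherever $a_i<0$, absorbing any sign into $c_i$. Every reference to (2) includes these conditions. □

### 3.2 Irreducibility and Equivalence

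A net with $m$ inputs, $n$ hidden nodes and $u$ outputs is given by affine functions $\gamma_j:\mathbb R^m\to\mathbb R$, outgoing weight vectors $\mathbf c_j\in\mathbb R^u$, and output thresholds $\mathbf c_0\in\mathbb R^u$. Its I-O map is

$$x\longmapsto\sigma\Big(\mathbf c_0+\sum_{j=1}^n\mathbf c_j\,\sigma(\gamma_j(x))\Big), \tag{3}$$

where the outer $\sigma$ acts on each coordinate.

**Definition 3.6** The net is *irreducible* if $\mathbf c_1,\dots,\mathbf c_n$ are nonzero, the $\gamma_j$ are nonconstant, and $\gamma_i\ne\pm\gamma_j$ for $i\ne j$. For odd $\sigma$, two nets are *equivalent* if they differ by a permutation of the hidden nodes and by sign flips $(\gamma_j,\mathbf c_j)\mapsto(-\gamma_j,-\mathbf c_j)$. □

## 4 Synopsis of Earlier Results

### 4.1 The Argument of Elmohamed and Fox

The proof in [4] treats $\sigma_k$. It computes the jump of every derivative at $x_0$, collects the nodes sharing the rightmost breakpoint, and derives a Vandermonde system for their coefficients. The general theorem is asserted by analogy, and the case of $\sigma_p$ is attributed to a private communication from Sontag. We know of no other proof for these activations.

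### 4.2 Related Results and Borrowed Ideas

The closest other result is that of Kainen, Kůrková, Kreinovich and Sirisaengtaksin [8]. They obtain uniqueness for asymptotically constant, odd or even, nonpolynomial *rational* activations. For a single piece our argument is an ordinary comparison of poles, and we claim nothing new there.

Separating nodes by their complex singularities is an established method for analytic activations [1, 5, 11]. Grohs and Trödler [6] speak of "private poles". Selecting a greatest term, which cannot cancel, is familiar from group rings [7]. Our addition is to choose the real interval from which to continue, so that nodes sharing a pole are separated too.

The passage from IP to uniqueness follows [10, 1]; see also [9]. Section 6 uses the truncated powers of spline theory. A related theorem of Dubickas and Xu [2, Theorem 2.4] says that a compactly supported, piecewise smooth, refinable function with integer translations is piecewise polynomial.

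## 5 Piecewise Rational Functions, Independence, and Uniqueness

### 5.1 Why look at poles?

On a short interval where no $\gamma_i(x)$ is a breakpoint, (2) is an identity between rational functions. That identity then holds in the whole complex plane. Consequently, no point can be a pole of exactly one of its terms.

This settles $\sigma_k$ at once. Write $\gamma_i(x)=a_i(x-t_i)$. The nodes with center $t_1$ have distinct slopes, and we may take node 1 to be the steepest of them. Just to the right of $t_1+x_0/a_1$, node 1 has left its linear piece, so its term has a pole at $t_1$. The other nodes with center $t_1$ are still linear there. The remaining terms can have poles only at their own centers. Hence (2) is impossible, and $\sigma_k$ satisfies IP.

The general proof needs just one more choice, that of the pole.

### 5.2 The Independence Property

**Theorem 1** *Let $\sigma$ be an odd or even, locally bounded, piecewise rational function that is not piecewise polynomial. Then $\sigma$ satisfies IP.*

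<u>Proof</u>

Suppose that (2) holds.

**[1]: The greatest pole.** Order $\mathbb C$ by real parts, breaking ties by imaginary parts. Each $\gamma_i$ preserves this order. Let $p$ be the greatest of all poles of the pieces of $\sigma$, and let $z=\max_i\gamma_i^{-1}(p)$. Then $\gamma_i(z)\ge p$ for all $i$, with equality on a nonempty set $S$ of indices.

**[2]: The steepest node.** The $\gamma_i$ with $i\in S$ are distinct and agree at $z$, so their slopes are distinct. Renumber so that $\gamma_1$ is the steepest of them. Let $E$ be the union of the open intervals whose pieces have a pole at $p$. By Observation 3.2, $d=\operatorname{dist}(p,E)>0$. Choose a real $\xi$ with $\gamma_1(\xi)\in E$ and with $|\gamma_1(\xi)-p|$ so close to $d$ that

$$|\gamma_i(\xi)-p|=\frac{a_i}{a_1}\,|\gamma_1(\xi)-p|<d\qquad\text{for all } i\in S\setminus\{1\}. \tag{4}$$

These conditions on $\xi$ are open, so we may also assume that no $\gamma_i(\xi)$, $1\le i\le l$, is a breakpoint.

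**[3]: The contradiction.** Let $R_i$ be the piece used at $\gamma_i(\xi)$. The rational function $c_0+\sum_i c_i\,R_i\circ\gamma_i$ vanishes on an interval about $\xi$, and hence identically. The term with $i=1$ has a pole at $z$. No other term does: if $i\notin S$ then $\gamma_i(z)$ exceeds every pole, and if $i\in S\setminus\{1\}$ then $\gamma_i(\xi)\notin E$ by (4). This is impossible. **QED**.

The theorem covers $\sigma_k$, for which $p=0$ and $d=x_0$. It also covers Elliott's function, whose pieces are $x/(1-x)$ and $x/(1+x)$, and for which $p=d=1$.

**Remark 5.1** Oddness or evenness was used only to arrive at (2). Also, steps [1]–[3] remain valid when $c_0$ is any piecewise polynomial, since $\xi$ can be chosen to avoid its breakpoints as well. □

### 5.3 Uniqueness of the Weights

**Theorem 2** *Let $\sigma$ be as in Theorem 1, and also odd and one-to-one, as $\sigma_k$ and $\sigma_p$ are. Then two irreducible nets with the same I-O map have the same number of hidden nodes and are equivalent.*

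<u>Proof</u>

**[1]:** IP extends to several variables. Let $\gamma_i(x)=w_i\cdot x+\theta_i$ be finitely many nonconstant affine functions on $\mathbb R^m$, distinct up to sign. Choose $v$ orthogonal to none of the nonzero vectors among the $w_i$ and $w_i\pm w_j$. The functions $t\mapsto\gamma_i(tv)$ are still nonconstant and distinct up to sign. By Theorem 1, the constant $1$ and the functions $\sigma\circ\gamma_i$ are linearly independent.

**[2]:** Since $\sigma$ is one-to-one, the inner sums in (3) agree for the two nets. Flip signs in the second net so that any affine function occurring in both nets up to sign occurs with the same sign. By [1], we may compare coefficients. The output thresholds agree. Since all outgoing vectors are nonzero, each hidden node of either net occurs in the other, exactly once and with the same outgoing vector. **QED**.

**Corollary 5.2** For such $\sigma$, an irreducible net has the fewest hidden nodes among nets with its I-O map. Indeed, a net with the fewest nodes is irreducible, since otherwise a node could be deleted, absorbed into $\mathbf c_0$, or merged with another. Theorem 2 then applies. □

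## 6 Piecewise Polynomials and the Other Exceptions

### 6.1 Examples

The function $clip(x)=\max(-1,\min(x,1))$ fails IP, because

$$clip(x)=\tfrac12\,clip(2x+1)+\tfrac12\,clip(2x-1). \tag{5}$$

This is equation (3) of [11] in other coordinates.

Next let $q(x)=2x-x|x|$ for $|x|\le1$, and $q(x)=\operatorname{sgn}(x)$ otherwise. This function is odd and continuously differentiable, with limits $\pm1$, so it belongs even to the class $\mathcal{PWR}$ of smooth activations in [4]. Yet

$$q(x)=\tfrac14\,q(2x+1)+\tfrac12\,q(2x)+\tfrac14\,q(2x-1), \tag{6}$$

which is the integrated form of the classical two-scale relation for the hat function. By oddness, both identities need only be checked on $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, where they follow by substitution.

Without local boundedness there are further exceptions. The function $\sigma(x)=1/x$, with $\sigma(0)=0$, satisfies $\sigma(x)=2\sigma(2x)$.

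### 6.2 Definitions and Observations

**Definition 6.1** A *truncated power* is a function equal to $x^n$, for some $n\in\mathbb Z$, on one of the half-lines $x>0$ or $x<0$, and zero elsewhere. We also count the indicator function of $\{0\}$ as a truncated power. Let $V$ be the linear span of all translates of truncated powers. □

Replacing $x$ by $ax$, with $a>0$, multiplies a truncated power by a constant. Hence $V$ is closed under increasing affine changes of variable.

**Observation 6.2** The locally bounded members of $V$ are exactly the piecewise polynomials.

To see this, note that a polynomial lies in $V$, by splitting it at $0$. A piecewise polynomial is built from its leftmost piece as follows. At each breakpoint $t$, add the difference of the adjacent pieces, expanded in powers of $x-t$ and truncated to $x>t$. Then correct the values at the breakpoints. Conversely, once like terms are collected in a member of $V$, any negative power of $x-t$ makes it unbounded near $t$. □

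### 6.3 The Complete List of Exceptions

**Theorem 3** *An odd or even piecewise rational function fails IP if and only if it belongs to $V$. In particular, a locally bounded one fails IP if and only if it is piecewise polynomial.*

<u>Proof</u>

**[1]:** Suppose $\sigma$ satisfies (2). At each breakpoint $t$, take the principal parts at $t$ of the two adjacent pieces, each truncated to its own side of $t$. Let $\rho\in V$ be the sum of all of these. Then $\tau=\sigma-\rho$ is piecewise rational and locally bounded, and

$$\sum_i c_i\,\tau\circ\gamma_i=-c_0-\sum_i c_i\,\rho\circ\gamma_i . \tag{7}$$

The left side is locally bounded and the right side lies in $V$, so both are piecewise polynomial. By Remark 5.1, $\tau$ is piecewise polynomial. Hence $\sigma\in V$.

**[2]:** Suppose $\sigma\in V$, and let $h_1,\dots,h_N$ be truncated powers whose translates suffice to express it. Let $A$ be the ring of finite real combinations of the shifts $f(x)\mapsto f(x-t)$. It is commutative. It has no zero divisors, since the greatest shift in a product cannot cancel.

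By the homogeneity of truncated powers, there are $M_{j\nu}\in A$ with

$$\sigma(j\,\cdot)=\sum_{\nu=1}^N M_{j\nu}\,h_\nu\qquad(j=1,\dots,N+1). \tag{8}$$

The $N+1$ rows of the matrix $M$ are dependent over the fraction field of $A$. Clearing denominators gives $B_j\in A$, not all zero, with $\sum_j B_jM_{j\nu}=0$ for every $\nu$. Therefore $\sum_jB_j\,\sigma(j\,\cdot)=0$. Written out, this is a nontrivial linear relation among functions $\sigma(j(x-t))$, whose affine arguments are distinct and have positive slopes. Hence IP fails. **QED**.

## 7 Conclusion

Independence for a locally bounded piecewise rational activation with a pole follows from two choices: the greatest pole, and the steepest node that carries it. This one argument covers $\sigma_k$, $\sigma_p$ and the general case, and it yields the uniqueness and minimality results of [4]. The unrestricted wording of the theorem in [4] is false, and its exceptions are precisely the linear combinations of translated truncated powers.

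## References

[1] Albertini, F., E. Sontag, and V. Maillot, "Uniqueness of weights for neural networks", in *Artificial Neural Networks for Speech and Vision*, edited by R. Mammone, Chapman and Hall, London, 1993.

[2] Dubickas, A., and Z. Xu, "Refinement equations and spline functions", arXiv:0804.2203, 2008.

[3] Elliott, D. L., "A better activation function for artificial neural networks", TR 93-8, Institute for Systems Research, University of Maryland, 1993.

[4] Elmohamed, M. A. S., and G. Fox, "Some issues of reducibility and equivalence in feedforward neural networks", SCCS report 774, Northeast Parallel Architectures Center, Syracuse.

[5] Fefferman, C., "Reconstructing a neural net from its output", Revista Matemática Iberoamericana 10 (1994): 507–555.

[6] Grohs, P., and M. Trödler, "Full rank and stable sampling of tanh networks", arXiv:2611.25867, 2026.

[7] Higman, G., "The units of group-rings", Proc. London Math. Soc. (2) 46 (1940): 231–248.

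[8] Kainen, P. C., V. Kůrková, V. Kreinovich, and O. Sirisaengtaksin, "Uniqueness of network parameterizations and faster learning", Neural, Parallel and Scientific Computations 2 (1994).

[9] Kůrková, V., and P. C. Kainen, "Functionally equivalent feedforward neural networks", Neural Computation 6 (1994): 543–558.

[10] Sussmann, H. J., "Uniqueness of the weights for minimal feedforward nets with a given input-output map", Neural Networks 5 (1992): 589–593.

[11] Vlačić, V., and H. Bölcskei, "Affine symmetries and neural network identifiability", Advances in Mathematics 376 (2021); arXiv:2006.11727.
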